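\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[top=3cm,bottom=2cm,left=2.5cm,right=2cm]{geometry}
\numberwithin{equation}{section}
\def\P{\mathbb P}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\noindent{\large\bf Which Distributions Are Determined by Their Puri--Rubin Curve?}

\bigskip\bigskip

\parbox{15cm}{\small Goodness-of-fit statistics based on the Puri--Rubin
characterization are functionals of the P--P plot of $\min(X/Y,Y/X)$ against
$X$. We ask whether this curve determines the law of $X$ up to a power
transformation. We prove that it does, among all continuous laws, whenever
$-\ln X$ has a non-increasing density. This gives a characterization and a
consistent test for every such family, and shows that an Archimedean copula is
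determined by its regression function. Without monotonicity uniqueness fails,
even for positive densities arbitrarily close to the uniform law in total
variation.}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction.}

Characterizations make it possible to test the fit of a parametric family
without estimating its parameter; see the survey \cite{survey}. Let $\cal P$
denote the family of power function distributions, with distribution functions
(d.f.) $x^\lambda$, $0<x<1$, $\lambda>0$. For i.i.d.\ $X$ and $Y$ with a
continuous d.f.\ $F$ on $(0,1)$ put
$$
H(t)=\P\Big\{\min\Big(\frac XY,\frac YX\Big)<t\Big\}=2\int_0^1F(ty)\,dF(y),
\qquad 0\le t\le1 .
$$
The characterization of Puri and Rubin \cite{PR}, in the form given to it by
later work \cite{LR,Stadje,RS}, reads as follows:

\smallskip
\emph{The d.f.'s $H$ and $F$ coincide if and only if $F\in\cal P$.}
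\smallskip

Given a sample $X_1,\dots,X_n$ from $F$, let
$$
F_n(t)=\frac1n\sum_{i}\mathbf 1\{X_i<t\},\qquad
H_n(t)={\binom n2}^{-1}\sum_{i<j}
\mathbf 1\Big\{\min\Big(\frac{X_i}{X_j},\frac{X_j}{X_i}\Big)<t\Big\}.
$$
Nikitin and Volkova \cite{NV} tested the hypothesis $F\in\cal P$ with the
statistics $I_n^{PR}=\int(H_n-F_n)\,dF_n$ and $D_n^{PR}=\sup|H_n-F_n|$. Both
depend on the sample only through the plot of $H_n$ against $F_n$. This plot
converges to
$$
\Gamma(F)=\{(F(t),H(t)):\ 0\le t\le1\},
$$
which we call the \emph{Puri--Rubin curve} of $F$. The curve is the same for all
the d.f.'s $F(t^\lambda)$, $\lambda>0$. The characterization says that when the
curve is the diagonal, it determines $F$ up to this change. We ask the same
question about all the other curves:

\smallskip
\emph{Does $\Gamma(F_*)=\Gamma(F)$ imply that $F_*(t)=F(t^\lambda)$ for some
$\lambda>0$?}
\smallskip

\noindent In other words, when the tests reject, does the plot on which they are
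built identify the true family?

Let $\cal D$ be the class of d.f.'s $F$ for which $-\ln X$ has a non-increasing
density on $(0,\infty)$. We prove that the answer is positive for every
$F\in\cal D$ and every continuous $F_*$ (Theorem \ref{main}). No moments are
required, the density may be unbounded, and $F_*$ is not assumed to have a
density. We also prove that in general the answer is negative, and that it fails
in every total variation neighbourhood of $\cal P$ (Theorem \ref{counter}).

Apart from the diagonal, the only curve for which we know an earlier result is
the parabola $H=F^2$. In logarithmic scale it expresses the equality in law of
the first two spacings in a sample of size two. Characterizations of the uniform
law by identically distributed spacings were studied by Huang, Arnold and Ghosh
\cite{HAG}. Shimizu and Huang \cite{SH} proved that the first two spacings
characterize it among absolutely continuous laws; see also \cite{HV}. We recover
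their theorem for any sample size without absolute continuity. Our proof goes
through a Cauchy equation that holds only in law. Its version for sums was
considered in \cite{ABM}, mainly for exponential variables.

The result also has a meaning for copulas. An Archimedean copula is known to be
determined by its Kendall d.f.\ \cite{GR,Dietrich} and, under a condition on the
generator, by its diagonal \cite{Wys}. We show that it is always determined by
its regression function.

\section{Cauchy equation in law}

Let $0<\ell\le\infty$. Let $p$ and $q$ be non-increasing functions on
$(0,\infty)$ which are positive on $(0,\ell)$, vanish on $[\ell,\infty)$ and
tend to zero at infinity. In this section $(Y,Z)$ is a random vector with the
density
\begin{equation}\label{dens}
p(y)\,q(z),\qquad 0<y<z .
\end{equation}
We look for the strictly increasing functions $g:(0,\ell)\to(0,\infty)$ such that
\begin{equation}\label{cauchy}
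g(Z)-g(Y)\eqd g(Z-Y).
\end{equation}

For $0<a\le b<\ell$ define the \emph{hook} with corner $(a,b)$ as the path
$$
L_{a,b}(t)=\begin{cases}(a,\ a+t),&0<t\le b-a,\\ (b-t,\ b),&b-a<t<b.\end{cases}
$$
Along a hook the difference of the two coordinates equals $t$. The first lemma
combines Khinchin's representation of monotone densities with a continuous
version of the chain decomposition of de Bruijn, Tengbergen and Kruyswijk
\cite{BTK}.

\begin{lem}\label{hooks}
There is a measure $\Lambda$ on $\{0<a\le b<\ell\}$ such that for all Borel
$\psi\ge0$
$$
E\psi(Y,Z)=\int\!\!\int_0^b\psi(L_{a,b}(t))\,dt\,\Lambda(da,db).
$$
In particular, $Z-Y$ has the density $h(t)=\Lambda\{b>t\}$, which is finite for
all $t>0$.
\end{lem}

\begin{proof}
We may take $p$ and $q$ right-continuous and write $p(y)=\pi_1(y,\infty)$,
$q(z)=\pi_2(z,\infty)$, where the measures $\pi_1,\pi_2$ have no mass beyond
$\ell$. Then \eqref{dens} is the integral with respect to
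$\pi_1(d\alpha)\pi_2(d\beta)$ of the indicator of
$$
W=\{0<y<z,\ y<\alpha,\ z<\beta\}.
$$
Put $r=\min(\alpha,\beta)$ and $d=\beta-r$, and consider the hooks $L_{a,a+d}$,
$0<a<r$. Their first legs cover $W\cap\{z-y\le d\}$ exactly once, and their
second legs cover $W\cap\{z-y>d\}$ exactly once. On both parts the map
$(a,t)\mapsto L_{a,a+d}(t)$ preserves area. So we can take for $\Lambda$ the
image of $\mathbf 1\{0<a<r\}\,da\,\pi_1(d\alpha)\pi_2(d\beta)$ under
$(a,\alpha,\beta)\mapsto(a,a+d)$. The formula for $h$ follows on taking $\psi$
to be a function of $z-y$. Being monotone and integrable, $h$ is finite.
\end{proof}

Let $\nu$ be the image under $g$ of Lebesgue measure on $(0,\ell)$. It has no
atoms. For a given hook write $A=g(a)$, $B=g(b)$, and denote by $\nu_b$ the
restriction of $\nu$ to $[0,B]$, so that $\nu_b$ has mass $b$. Put
$$
g_{a,b}(t)=g(z)-g(y),\qquad\text{where } (y,z)=L_{a,b}(t),
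$$
and let $\mu_{a,b}$ be the image under $g_{a,b}$ of Lebesgue measure on $(0,b)$.
Thus $\mu_{a,b}$ is obtained by cutting $\nu_b$ at $A$, translating the piece on
$[A,B]$ to $[0,B-A]$, and reflecting the piece on $[0,A]$ onto $[B-A,B]$. By
Lemma \ref{hooks}, equation \eqref{cauchy} means that
\begin{equation}\label{stat}
\int\mu_{a,b}\,d\Lambda=\int\nu_b\,d\Lambda .
\end{equation}
So $\nu$ is preserved on average by rearrangements which preserve length. We show
that it is preserved by almost every one of them. The argument is of entropy
type, as in the theory of random walks \cite{KV}. Since $\nu$ may be singular, we
first smooth it and then control the errors made at the cuts.

\begin{lem}\label{inv}
If \eqref{stat} holds, then $\mu_{a,b}=\nu_b$ for $\Lambda$-almost all $(a,b)$.
\end{lem}

\begin{proof}
Fix $\eps>0$ and $0<\kappa<\ell$. For real $x$ put
$$
P(x)=\mu_{a,b}(x,x+\eps],\qquad Q(x)=\nu_b(x,x+\eps],
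$$
so that $\int P\,dx=\int Q\,dx=\eps b$. The set
$\Omega=\{x:\nu(x,x+\eps]>\kappa\}$ does not depend on the hook. Since
$\int b\,d\Lambda=1$, we get from \eqref{stat}
\begin{equation}\label{zero}
\int\!\!\int_\Omega(Q-P)\,dx\,d\Lambda=0,
\end{equation}
with absolute convergence. We estimate separately the contributions of short and
long hooks.

If $b\le\kappa$, then $\mu_{a,b}$ is concentrated on $[0,g(\kappa)]$. Restricting
\eqref{stat} to this interval gives the inequality between measures
$$
\int_{b\le\kappa}\mu_{a,b}\,d\Lambda\le
\int_{b\le\kappa}\nu_b\,d\Lambda+h(\kappa)\,\nu_\kappa .
$$
Consequently,
\begin{equation}\label{short}
\int_{b\le\kappa}\int_\Omega(Q-P)\,dx\,d\Lambda\ge-\eps\kappa h(\kappa).
\end{equation}

Now fix a hook with $b>\kappa$, and put
$$
w_\kappa=(P-\kappa)_+-(P-\kappa)\mathbf 1\{Q>\kappa\}\ge0 .
$$
This function equals $|P-\kappa|$ when $\kappa$ lies strictly between $P$ and
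$Q$. For $x\le B-\eps$ we have $Q(x)=\nu(x,x+\eps]$, and therefore
$$
(Q-P)\mathbf 1_\Omega=(Q-\kappa)_+-(P-\kappa)_++w_\kappa .
$$
For $B-\eps<x<B$ the inclusion $\{Q>\kappa\}\subset\Omega$ gives
$$
(Q-P)\mathbf 1_\Omega\ge(Q-\kappa)_+-(P-\kappa)_+-\kappa .
$$
For $x\ge B$ both $P$ and $Q$ vanish. As $\int P=\int Q$, we obtain
$$
\int_\Omega(Q-P)\,dx\ge\int(P\wedge\kappa-Q\wedge\kappa)\,dx-\eps\kappa
+\int_{-\infty}^{B-\eps}w_\kappa\,dx .
$$
Write $Q=Q_1+Q_2$ and $P=P_1+P_2$ according to the two pieces of $\nu_b$ and
their images. The pieces are moved by isometries, so
$\int P_i\wedge\kappa=\int Q_i\wedge\kappa$. Moreover,
$$
Q\wedge\kappa\le Q_1\wedge\kappa+Q_2\wedge\kappa,\qquad
P\wedge\kappa\ge P_1\wedge\kappa+P_2\wedge\kappa-\kappa\mathbf 1\{P_1P_2>0\},
$$
and $P_1P_2>0$ is possible only for $B-A-\eps<x<B-A$. Hence
\begin{equation}\label{long}
\int_\Omega(Q-P)\,dx\ge\int_{-\infty}^{B-\eps}w_\kappa\,dx-2\eps\kappa .
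\end{equation}

The relations \eqref{zero}--\eqref{long} together give
$$
\int_{b>\kappa}\int_{-\infty}^{B-\eps}w_\kappa\,dx\,d\Lambda\le3\eps\kappa h(\kappa).
$$
Divide by $\eps\kappa$ and integrate over $0<\kappa<\delta$, where $\delta<\ell$.
We find that for every $\eps>0$
\begin{equation}\label{entropy}
\int_{b>\delta}K_\eps\,d\Lambda\le3\,\P\{Z-Y<\delta\},\qquad
K_\eps(a,b):=\frac1\eps\int_{-\infty}^{B-\eps}\!\int_0^\delta
w_\kappa\,\frac{d\kappa}{\kappa}\,dx .
\end{equation}

For a fixed hook the measures $\mu_{a,b}$ and $\nu_b$ are finite and have no
atoms, so $P,Q\le\delta$ everywhere once $\eps$ is small. The inner integral in
$K_\eps$ is then at least $(P-Q)^2/(2(P+Q))$, with $0/0=0$. By the
Cauchy--Schwarz inequality,
$$
K_\eps(a,b)\ge\frac1{4b}\Big(\frac1\eps\int_{-\infty}^{B-\eps}|P-Q|\,dx\Big)^2 .
$$
For every $s<B$ the quantity $\eps^{-1}\int_{-\infty}^s(P-Q)\,dx$ tends to
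$\mu_{a,b}[0,s]-\nu_b[0,s]$ as $\eps\to0$. So Fatou's lemma and \eqref{entropy}
yield
$$
\int_{b>\delta}\frac1{4b}\,\sup_s\big|\mu_{a,b}[0,s]-\nu_b[0,s]\big|^2\,d\Lambda
\le3\,\P\{Z-Y<\delta\}.
$$
As $\delta\downarrow0$, the left side is non-decreasing and the right side tends
to zero. Hence the integrand vanishes $\Lambda$-almost everywhere.
\end{proof}

We can now solve the equation.

\begin{theorem}\label{linear}
Let $(Y,Z)$ have the density \eqref{dens}. A strictly increasing function
$g:(0,\ell)\to(0,\infty)$ satisfies \eqref{cauchy} if and only if $g(x)=cx$ for
some $c>0$.
\end{theorem}

\begin{proof}
Linear functions are obviously solutions. Let $g$ be any solution. The functions
$g_{a,b}$ and $g$ are increasing on $(0,b)$, and by Lemma \ref{inv} they send
Lebesgue measure to the same measure for almost every hook. So for these hooks
they coincide almost everywhere on $(0,b)$. By Lemma \ref{hooks},
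$g(Z)-g(Y)=g(Z-Y)$ with probability one.

Thus $g(y+t)=g(y)+g(t)$ for almost all $y,t>0$ with $y+t<\ell$. Approaching an
arbitrary pair $(y,t)$ from above, we see that $g_+(x)=g(x+0)$ satisfies this
equation for all such pairs. Then $g_+(rx)=rg_+(x)$ for rational $r\in(0,1)$, and
by monotonicity for all $r\in(0,1)$. Hence $g_+$ is linear and $g=g_+$.
\end{proof}

\section{Curve $\Gamma(F)$}

We pass to the variables $\xi=-\ln X$, $\eta=-\ln Y$ and to the survival
functions
$$
S(s)=\P\{\xi>s\}=F(e^{-s}),\qquad R(s)=\P\{|\xi-\eta|>s\}=H(e^{-s}).
$$
Power transformations then become changes of scale. Let $F\in\cal D$, and let
$(0,\ell)$ be the interior of the set where the density $f$ of $\xi$ is positive.
The density $2\int f(y)f(y+s)\,dy$ of $|\xi-\eta|$ is positive on $(0,\ell)$ and
does not exceed $2f(s)$. So $S$ and $R$ are homeomorphisms of $[0,\ell]$ onto
$[0,1]$, and $\Gamma(F)$ is the graph of the increasing function
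\begin{equation}\label{phi}
\varphi(v)=R(S^{-1}(v))=2\int_0^1S\big(S^{-1}(u)+S^{-1}(v)\big)\,du ,
\end{equation}
whose Lipschitz constant is at most $2$.

\begin{theorem}\label{main}
Let $F\in\cal D$, and let $F_*$ be any continuous d.f.\ on $(0,1)$. Then
$\Gamma(F_*)=\Gamma(F)$ if and only if $F_*(t)=F(t^\lambda)$ for some $\lambda>0$.
\end{theorem}

\begin{proof}
Only necessity needs a proof. Equality of the curves means that
$R_*=\varphi\circ S_*$, where the asterisk refers to $F_*$. Put
$$
g(x)=\inf\{s\ge0:\ S_*(s)\le S(x)\},\qquad 0<x<\ell .
$$
As $S_*$ is continuous, $g$ is positive and strictly increasing. The inequality
$g(x)>s$ is equivalent to $x>S^{-1}(S_*(s))$. Hence $g(\xi)$ has the survival
function $S_*$, and
$$
\P\{g(|\xi-\eta|)>s\}=\varphi(S_*(s))=R_*(s)=\P\{|g(\xi)-g(\eta)|>s\}.
$$
This is \eqref{cauchy} for the vector $(\min(\xi,\eta),\max(\xi,\eta))$, whose
density $2f(y)f(z)$ has the form \eqref{dens}. By Theorem \ref{linear} we have
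$g(x)=cx$, that is, $F_*(t)=F(t^{1/c})$.
\end{proof}

Thus every monotone density has its own characterization $H=\varphi(F)$. Some
curves calculated from \eqref{phi} are listed in Table \ref{curves}. The first
line is the Puri--Rubin theorem.

\begin{table}[!ht]\centering
\caption{\it Examples of Puri--Rubin curves.}\label{curves}
\medskip
\begin{tabular}{|c|c|c|}
\hline
Law of $-\ln X$ & $S(s)$ & $\varphi(v)$\\
\hline
exponential & $e^{-s}$ & $v$\\
uniform & $(1-s)_+$ & $v^2$\\
triangular & $(1-s)_+^2$ & $(4v^{3/2}-v^2)/3$\\
Lomax & $(1+s)^{-1}$ & $2v(1-v+v\ln v)/(1-v)^2$\\
\hline
\end{tabular}
\end{table}

\textbf{Uniform distribution.} The second line extends to samples of any size.
Denote by $\xi_{1:n}\le\xi_{2:n}$ the two smallest order statistics.

\begin{cor}
Let $\xi_1,\dots,\xi_n$, $n\ge2$, be i.i.d.\ strictly positive random variables.
Then $\xi_{2:n}-\xi_{1:n}\eqd\xi_{1:n}$ if and only if they are uniform on some
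interval $(0,c)$.
\end{cor}

\begin{proof}
Let $(Y,Z)$ be the two smallest values in a uniform sample of size $n$ on
$(0,1)$. Their density $n(n-1)(1-z)^{n-2}$ has the form \eqref{dens}, and
$Z-Y\eqd Y$. This gives sufficiency. Conversely, the identity implies
$\P\{\xi_{2:n}=\xi_{1:n}\}=0$. So $\xi_1$ has no atoms, and its quantile function
$g$ is strictly increasing. We have $g(Z)-g(Y)\eqd g(Y)\eqd g(Z-Y)$, and Theorem
\ref{linear} applies.
\end{proof}

Strict positivity is needed here: for $n=2$ the law with masses $1/3$ at $0$ and
$2/3$ at $1$ also satisfies the identity.

\medskip

\textbf{Archimedean copulas.} A bivariate Archimedean copula has the form
$C(u,v)=S(S^{-1}(u)+S^{-1}(v))$, where $S$ is continuous, convex and
non-increasing, $S(0)=1$ and $S(\infty)=0$; see \cite[Ch.~4]{Nelsen}. These are
exactly the functions $S$ that correspond to $F\in\cal D$.

\begin{cor}
Let the joint d.f.\ of $(U,V)$ be an Archimedean copula $C$. Then the regression
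function $v\mapsto E(U\mid V=v)$ determines $C$ among all Archimedean copulas.
\end{cor}

\begin{proof}
By \eqref{phi},
$$
\varphi(v)=2\int_0^1C(u,v)\,du=2\int_0^v\big(1-E(U\mid V=w)\big)\,dw .
$$
By Theorem \ref{main}, $\varphi$ determines $S$ up to scale, and a change of scale
does not alter $C$.
\end{proof}

The same formula interprets the integral statistic of \cite{NV}. For
$F\in\cal D$ the limit of $I_n^{PR}$ is $2\iint C\,du\,dv-\frac12$, which is one
sixth of Spearman's rho of $C$.

\section{Statistic $D_n^{\varphi}$}

Fix $F_0\in\cal D$ with the curve $\varphi$. Consider the hypothesis $H_0$ that
$F(t)=F_0(t^\lambda)$ for some $\lambda>0$, and the statistic
$$
D_n^\varphi=\sup_{0\le t\le1}|H_n(t)-\varphi(F_n(t))| .
$$
It is invariant under power transformations of the sample, so its null
distribution does not depend on $\lambda$. For $\varphi(v)=v$ it is $D_n^{PR}$.

Let $\Delta_n=\sup|F_n-F|$. Since $\frac{n-1}nH_n(t)=2\int F_n(ty)\,dF_n(y)$,
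integration by parts gives $\sup|H_n-H|\le4\Delta_n+1/n$. By the Lipschitz
property of $\varphi$, for any continuous $F$
\begin{equation}\label{approx}
|D_n^\varphi-b_D(F)|\le6\Delta_n+1/n,\qquad
b_D(F):=\sup_t|H(t)-\varphi(F(t))| .
\end{equation}
Theorem \ref{main} says that $b_D(F)=0$ exactly under $H_0$. We combine
\eqref{approx} with the inequality $\P\{\Delta_n\ge x\}\le2e^{-2nx^2}$ of
\cite{Massart} and with the Glivenko--Cantelli theorem, and arrive at the
following result.

\begin{theorem}
Under $H_0$ we have $\P\{D_n^\varphi\ge a\}\le2\exp(-n(a-1/n)^2/18)$ for $a>1/n$.
Under any continuous alternative $F$ on $(0,1)$, the $P$-values $p_n$ of the test
satisfy almost surely
$$
\liminf_{n\to\infty}\Big(-\frac2n\ln p_n\Big)\ge\frac{b_D^2(F)}9>0 .
$$
\end{theorem}

So the test is consistent, and its lower Bahadur slope is positive, against every
such alternative.

\section{Conditions of uniqueness}

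Some condition on $F$ is needed in Theorem \ref{main} for a trivial reason: all
continuous laws of $\xi$ on $[1,2]$ have the same curve. One might expect that a
positive density is enough. We show that it is not, by making a second solution
bifurcate from $F_*=F$ in the manner of Krasnosel'skii \cite{Kras}.

We use the following facts about the Leray--Schauder degree \cite[\S8]{Deim}. Let
$M$ be a compact linear operator such that $\Id-M$ is invertible. The
\emph{index} of $\Id-M$ is $(-1)^m$, where $m$ is the total algebraic
multiplicity of the eigenvalues of $M$ in $(1,\infty)$. The index is
multiplicative and locally constant in operator norm. If a compact map $\Phi$ has
$0$ as its only fixed point in a closed ball about $0$, and $\Phi'(0)=M$, then
the degree of $\Id-\Phi$ on the ball equals this index. Finally, the degree is
constant along compact homotopies without fixed points on the boundary.

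Let $\cal C$ be the space of continuous functions on $[0,\infty)$ which are
constant on $[50,\infty)$, with the supremum norm. Call a bounded function $f$
\emph{admissible} if $f(s)\ge ce^{-s}$ for some $c>0$, with equality for
$s\ge45$. The linearization of our problem will be the operator
\begin{equation}\label{M}
M_fk(s)=\frac{\int_0^\infty f(y)f(y+s)\,\big(k(y+s)-k(y)\big)\,dy}
{\int_0^\infty f(y)f(y+s)\,dy}.
\end{equation}
It acts in $\cal C$, has norm at most $2$, and does not change when $f$ is
multiplied by a constant. It is compact by the Arzel\`a--Ascoli theorem, since
translations are continuous in $L^2$. It depends continuously, in operator norm,
on the restriction of $f$ to $[0,45]$ in $L^2$.

For $f(s)=e^{-s}$ we get $M_0k(s)=2\int_0^\infty e^{-2y}(k(y+s)-k(y))\,dy$. If
$k=\theta M_0k$, then $k(0)=0$, $k\in C^1$, and
$k'(s)=2\theta\int_s^{50}e^{-2(z-s)}k'(z)\,dz$ for $s\le50$. This Volterra
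equation forces $k=0$. Hence $\Id-M_0$ has index $+1$, and the operators
$(\Id-\theta M_0)^{-1}$, $0\le\theta\le1$, are uniformly bounded.

\begin{lem}\label{index}
Arbitrarily close to $e^{-s}$ in $L^1$ there are admissible $C^\infty$ densities
$f$ such that $\Id-M_f$ is invertible and has index $-1$.
\end{lem}

\begin{proof}
We add nine narrow peaks to $e^{-s}$. Their positions $i$ and exponents $e_i$ are
given in Table \ref{peaks}. The third column lists all pairs of positions
$(j,j')$ with $j'-j=i$, each followed by the number $e_j+e_{j'}$.

\begin{table}[!ht]\centering
\caption{\it The peaks and their interactions.}\label{peaks}
\medskip
\begin{tabular}{|c|c|l|c|}
\hline
$i$ & $e_i$ & Pairs with difference $i$ & Dominant part on $J_i$\\
\hline
1 & $-1$ & $(9,10)$: $6$;\quad $(30,31)$: $5$ & $(9,10)$\\
3 & $-1$ & $(27,30)$: $3$;\quad $(10,13)$: $2$ & $(27,30)$\\
9 & $6$ & $(1,10)$: $-1$ & exponential\\
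10 & $0$ & $(3,13)$: $1$ & $(3,13)$\\
13 & $2$ & $(30,43)$: $1$ & $(30,43)$\\
27 & $3$ & $(3,30)$: $-1$ & exponential\\
30 & $0$ & $(1,31)$: $4$;\quad $(13,43)$: $3$ & $(1,31)$\\
31 & $5$ & none & exponential\\
43 & $1$ & none & exponential\\
\hline
\end{tabular}
\end{table}

Let $N$ be large and $\sigma=N^{-14}$. Put $J_i=[i-\sigma,i+\sigma]$ for
$i\ne10$, and $J_{10}=[10-\sigma/N,10+\sigma/N]$. Let $u_i$ be the uniform density
on $J_i$, and set
$$
f(s)=e^{-s}+\sum_iN^{e_i-7}u_i(s),\qquad M=M_f .
$$
The peaks have total mass at most $9/N$. For $s\le50$ the weight $f(y)f(y+s)\,dy$
in \eqref{M} consists of an exponential part of mass $e^{-s}/2$, mixed parts of
mass $O(1/N)$, and one part for each pair of peaks $(j,j')$. The last part
vanishes unless $|s-(j'-j)|\le2\sigma$. If $j'-j=i$ and $s\in J_i$, its mass lies
between $\frac14N^{e_j+e_{j'}}$ and $\frac12N^{e_j+e_{j'}}$. So for $s\in J_i$ the
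part named in the last column carries all but a fraction $O(1/N)$ of the weight.

Choose a continuous $\chi$ with $0\le\chi\le1$, equal to $1$ on $J_{10}$ and to
$0$ outside $[10-\sigma,10+\sigma]$. Put $\widetilde Mk=Mk-Mk(10)\chi$. Suppose
that
\begin{equation}\label{res}
k=\theta\widetilde Mk+\gamma\chi,\qquad 0\le\theta\le1,\quad \gamma\in\{0,1\}.
\end{equation}
Below, $\approx$ means equality up to $O(\|k\|/N)$ with an absolute constant.

Outside the $2\sigma$-neighbourhoods of $0,1,\dots,42$ we have
$k=\theta Mk\approx\theta M_0k$. So $v=k-\theta M_0k$ satisfies $v\approx0$ off a
set of length $O(\sigma)$, and $\|v\|\le3\|k\|$. It follows that $M_0v\approx0$,
and hence
$$
M_0k=(\Id-\theta M_0)^{-1}M_0v\approx0\quad\text{everywhere.}
$$
In particular, $k\approx0$ on $J_9$, $J_{27}$, $J_{31}$ and $J_{43}$.

The interval $J_{10}$ is $N$ times shorter than $J_3$ and $J_{13}$. So for all
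$s\in J_{10}$
\begin{equation}\label{ten}
Mk(s)\approx\int ku_{13}-\int ku_3 .
\end{equation}
Thus $\widetilde Mk\approx0$ and $k\approx\gamma$ on $J_{10}$. The lines
$i=1,30,3,13$ of the table now give, one after another,
$$
k\approx\theta\gamma\ \text{ on }J_1,\quad
k\approx-\theta^2\gamma\ \text{ on }J_{30},\quad
k\approx-\theta^3\gamma\ \text{ on }J_3,\quad
k\approx\theta^3\gamma\ \text{ on }J_{13}.
$$
For any $s$, the number $Mk(s)$ is, up to $O(\|k\|/N)$, a weighted mean of
$M_0k(s)$ and of differences of values of $k$ on the peaks. Therefore
$\|Mk\|\le2\gamma+O(\|k\|/N)$, and \eqref{res} gives $\|k\|\le6\gamma$ for large
$N$.

The case $\gamma=0$ shows that $\widetilde M$ has no eigenvalues in $[1,\infty)$.
So $\Id-\widetilde M$ is invertible and has index $+1$. Now take
$\gamma=\theta=1$, that is, $k=(\Id-\widetilde M)^{-1}\chi$. By \eqref{ten},
$Mk(10)=2+O(1/N)$. We have
$$
\Id-M=(\Id-\widetilde M)(\Id-T),\qquad\text{where } Tv=Mv(10)\,k .
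$$
The operator $T$ has rank one, and its non-zero eigenvalue is $Mk(10)>1$. Hence
$\Id-M$ is invertible and has index $-1$. This remains true after we replace the
$u_i$ by sufficiently close (in $L^2$) smooth densities supported in $(0,45)$ and
normalize $f$.
\end{proof}

\begin{theorem}\label{counter}
Every total variation neighbourhood of the uniform law on $(0,1)$ contains
d.f.'s $F$ and $F_*$, with positive continuously differentiable densities on
$(0,1)$, such that $\Gamma(F_*)=\Gamma(F)$ but $F_*$ is not of the form
$F(t^\lambda)$.
\end{theorem}

\begin{proof}
We work in logarithmic scale. Take $f$ from Lemma \ref{index}. For
$0\le\theta\le1$ put $f_\theta(s)=(1-\theta)e^{-s}+\theta f(s)$, and let
$S_\theta,R_\theta$ be the corresponding survival functions. Both are $C^\infty$
diffeomorphisms of $[0,\infty)$ onto $(0,1]$, proportional to $e^{-s}$ for
$s\ge45$.

Let $\cal B$ be the space of $C^2$ functions $k\in\cal C$ with $k(0)=0$, equipped
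with the $C^2$ norm. For $k$ in a closed ball of small radius $r$ in $\cal B$,
the map $G(s)=s+k(s)$ is a diffeomorphism of $[0,\infty)$. Define
$$
S_*=S_\theta\circ G,\qquad f_*=-S_*',\qquad
R_*(s)=2\int_0^\infty f_*(y)S_*(y+s)\,dy,
$$
$$
\Phi_\theta(k)(s)=R_\theta^{-1}(R_*(s))-s .
$$
For $s\ge50$ the functions $S_*$ and $R_*$ are proportional to $e^{-s}$, with
coefficients close to those of $S_\theta$ and $R_\theta$. So $\Phi_\theta(k)$ is
constant there. It also vanishes at $s=0$, and hence belongs to $\cal B$.

The map $\Phi_\theta$ is composed of superpositions with smooth outer functions
and of a bounded bilinear map. It is therefore continuous in $(\theta,k)$ and
Fr\'echet differentiable in $k$. Integration by parts gives
$$
R_*'''(s)=2f_*(0)f_*'(s)+2\int_0^\infty f_*'(y)f_*'(y+s)\,dy .
$$
So the functions $\Phi_\theta(k)$ are bounded in $C^3$, and the homotopy is
compact.

Clearly $\Phi_\theta(0)=0$. At $k=0$ the variation of $S_*$ is $-f_\theta k$, and
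that of $f_*$ is $(f_\theta k)'$. Integrating by parts and using $k(0)=0$, we find
that the variation of $R_*(s)$ is
$$
-2\int_0^\infty f_\theta(y)f_\theta(y+s)\big(k(y+s)-k(y)\big)\,dy .
$$
Division by $R_\theta'(s)$ shows that $\Phi_\theta'(0)=M_{f_\theta}$. Since
$f_\theta$ is smooth, this operator raises smoothness by one, and its square maps
$\cal C$ into $\cal B$. So its non-zero eigenvalues and their multiplicities are
the same in both spaces.

If $0$ were the only fixed point of $\Phi_\theta$ in the ball for every $\theta$,
the degree of $\Id-\Phi_\theta$ would not depend on $\theta$. But it would equal
$+1$ for $\theta=0$ and $-1$ for $\theta=1$. Hence $\Phi_\theta(k)=k$ for some
$\theta$ and some $k\ne0$. Then
$$
S_*=S_\theta\circ G,\qquad R_*=R_\theta\circ G,
$$
so the laws with densities $f_\theta$ and $f_*$ have the same curve. They do not
differ by a change of scale, because $G(s)-s$ is bounded and not identically
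zero. Both densities are positive and continuously differentiable. They are as
close to $e^{-s}$ in $L^1$ as we wish, if we choose first $f$ and then $r$.
\end{proof}

Thus neither positivity of the density nor closeness to $\cal P$ in total
variation can replace monotonicity. We have not described all the laws that are
determined by their curve. In particular, we do not know whether Theorem
\ref{main} holds for non-monotone log-concave densities on $(0,\infty)$, such as
the gamma densities with shape greater than one.

\end{document}
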